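\documentclass[10pt]{article}
\usepackage[papersize={19cm,25cm},body={15cm,21cm},centering]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}

\begin{document}
\title{A Short Proof of Robustness for the \\ Convex Model of Smooth Separable NMF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonnegative matrix factorization (NMF) describes data points as nonnegative combinations of a few basis vectors. In smooth separable NMF (SSNMF), the data set contains several noisy copies of each basis vector. Pan, Leplat, Ng and Gillis introduced a convex model for SSNMF, and their main theorem states that thresholding the diagonal of an optimal solution identifies exactly these copies. We give a short, self-contained proof of this theorem, with the same noise level and the same threshold, under the normalization that the original proof uses implicitly. Besides a standard estimate for feasible solutions, the proof needs one idea: select one copy of each basis vector, and move slightly towards the solution that uses only the selected copies. The argument avoids three gaps in the original proof. It also replaces a square-root error term by a linear one, so that more noise can be tolerated.
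\end{abstract}

\section{Introduction}

Given a data matrix $M\in\mathbb R^{m\times n}$ and a rank $r$, nonnegative matrix factorization (NMF) looks for a basis $W\in\mathbb R_+^{m\times r}$ and weights $H\in\mathbb R_+^{r\times n}$ with $M\approx WH$. This problem is NP-hard~\cite{vavasis}, but it becomes tractable when every column of $W$ appears, up to noise, among the columns of $M$~\cite{arora}. That case is called separable NMF (SNMF). Smooth separable NMF (SSNMF)~\cite{bk,nadisic} exploits the presence of several data points near each column of $W$, which can be averaged once they have been found.

Pan, Leplat, Ng and Gillis~\cite{pan} proposed to find these points with a convex model. Their main result~\cite[Theorem~4]{pan} is that, for small noise, the large diagonal entries of an optimal solution mark all the noisy copies of the columns of $W$, and nothing else. Their proof, the only one we know of, rests on seven lemmas, one of them imported from~\cite{gl14}. It solves two auxiliary quadratic programs with Lagrange multipliers, bounds the optimal value from both sides, and computes the residual of an explicitly modified solution.

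\paragraph{Contribution and outline}
This paper makes the following contributions.
\begin{enumerate}
\item We prove \cite[Theorem~4]{pan}, with its exact constants, from three short lemmas. No auxiliary program is solved and no earlier result is assumed.
\item We make explicit the normalization of $W$ that the original proof uses, and show that the theorem is false without it.
\item We deduce from the same lemmas that recovery holds at a higher noise level.
\end{enumerate}
Section~\ref{sec:model} recalls the model and its assumptions. Section~\ref{sec:proof} contains the proof. Section~\ref{sec:disc} compares it with the original one and covers the last two points.

\paragraph{Notation}
We write $M(:,j)$ and $M(i,:)$ for the columns and rows of $M$, $\diag(X)$ for the vector of diagonal entries of $X$, and $\|M\|_1=\max_j\|M(:,j)\|_1$. The all-ones vector is $e$ and the unit vectors are $e_k$. Inequalities between vectors are entrywise. The weight of a vector $x$ on an index set $\mathcal I$ is $x[\mathcal I]=\sum_{i\in\mathcal I}x_i$.

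\section{Smooth Separable NMF and its Convex Model}\label{sec:model}

In this section, we fix the data model and recall the optimization problem of~\cite{pan}.

\subsection{Smooth Separable NMF (SSNMF)}

The conditioning $\kappa$ of $W$ is the smallest $\ell_1$ distance from a column of $W$ to the cone generated by the others:
\[
\kappa=\min_{t}\ \min_{z\ge0}\ \Big\|W(:,t)-\sum_{\ell\ne t}z_\ell W(:,\ell)\Big\|_1 .
\]

\begin{assumption}\label{as:ss}
We have $M=WH+N$, where $W\in\mathbb R^{m\times r}$ has $\kappa>0$, $H\in\mathbb R_+^{r\times n}$ satisfies $H^\top e=e$, and $\|N\|_1\le\epsilon$. For $t=1,\dots,r$, the cluster $\cS_t=\{j \mid H(:,j)=e_t\}$ is nonempty.
\end{assumption}

As in~\cite{pan}, let
\[
\cS=\bigcup_t\cS_t,\qquad p_t=|\cS_t|,\qquad p_M=\max_tp_t,\qquad
\tilde r=\sum_t\frac1{p_t},\qquad \beta=\max_{t,\ j\notin\cS}H(t,j)<1,
\]
with $\beta=0$ if $\cS$ contains all indices.

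\begin{assumption}\label{as:norm}
The matrix $W$ is normalized: $W^\top e=e$ and $\kappa\le1$.
\end{assumption}

The entries of $W$ may have either sign; if $W\ge0$, the second condition follows from the first. Assumption~\ref{as:norm} is not displayed in~\cite{pan}, but both conditions are used there. Lemma~2 of~\cite{pan} is taken from~\cite{gl14}, where the columns of $WH$ sum to one, and $\kappa\le1$ is invoked in the proof of \cite[Theorem~3]{pan}, on which that of \cite[Theorem~4]{pan} relies. Neither condition can be dropped; see Section~\ref{sec:disc}.

Following~\cite{arora,pan}, a set of points can be \emph{trivially clustered} if each lies within some distance $R$ of the center of its cluster, while the centers are more than $4R$ apart. Two points then share a cluster exactly when their distance is at most $2R$.

\subsection{The Convex Model}

The model of~\cite{pan} replaces the linear objective of the SNMF model of~\cite{gl14}, itself a refinement of~\cite{bittorf}, by a quadratic one:
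\begin{equation}\label{eq:model}
\begin{aligned}
\min_{X\in\mathbb R^{n\times n}}\|\diag(X)\|_2^2\quad\text{such that}\quad
&\|M-MX\|_1\le2\epsilon,\\
&0\le X(i,j)\le X(i,i)\le1\ \text{ for all } i,j .
\end{aligned}
\end{equation}
We read the constraints column by column. The set
\[
\cC_j=\{x\in\mathbb R^n_+ \mid \|M(:,j)-Mx\|_1\le2\epsilon\}
\]
is closed, convex, and contains $e_j$. A matrix $X$ is feasible exactly when $X(:,j)\in\cC_j$ and $X(:,j)\le\diag(X)\le e$ for all $j$.

Any choice of \emph{representatives} $k_t\in\cS_t$, $t=1,\dots,r$, gives a feasible solution, well known from SNMF~\cite{bittorf}:
\begin{equation}\label{eq:Y}
Y=\sum_te_{k_t}H(t,:),\qquad\text{with}\qquad \diag(Y)=\sum_te_{k_t}.
\end{equation}
Indeed, the entries of $H$ lie in $[0,1]$, and the $j$th column of $M-MY$ is $N(:,j)-\sum_tH(t,j)N(:,k_t)$, which has $\ell_1$ norm at most $2\epsilon$.

\section{Recovery Guarantees}

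\subsection{Proof of the Recovery Theorem}\label{sec:proof}

Throughout this subsection, Assumptions~\ref{as:ss} and~\ref{as:norm} hold with $0\le\epsilon<1$, $X^*$ is an optimal solution of~\eqref{eq:model}, and $d=\diag(X^*)$. Define
\[
\rho=\frac{4\epsilon}{1-\epsilon},\qquad
\xi=\frac{\rho}{\kappa(1-\beta)},\qquad
\delta=(1+\kappa\beta)\,\xi,\qquad
\theta=\begin{cases}\xi&\text{if }r=2,\\ \delta&\text{otherwise,}\end{cases}
\]
so that
\begin{equation}\label{eq:const}
\theta\le\delta\qquad\text{and}\qquad\delta+\rho=(1+\kappa)\,\xi\le2\xi .
\end{equation}
The proof has three steps:
\begin{itemize}
\item Lemma~\ref{lem:weight}: each cluster carries a weight of at least $1-\theta$.
\item Lemma~\ref{lem:lower}: $d$ is large on $\cS$. The representatives are chosen where $d$ is smallest.
\item Lemma~\ref{lem:upper}: $d$ is small outside $\cS$. The representatives are chosen where a constraint is slack.
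\end{itemize}

The first step is the standard one. It goes back to Gillis~\cite[Lemmas~2.1 and~2.2]{g13}, and appears in this form in~\cite[Lemmas~2 and~3]{pan}. We prove it in full; only the refinement for $r=2$ is ours.

\begin{lemma}\label{lem:weight}
Every $x\in\cC_j$ satisfies $\|x\|_1\le1+\rho$. If $j\in\cS_t$, it also satisfies $x[\cS_t]\ge1-\theta$. In particular, $d[\cS_t]\ge1-\theta$ for all $t$.
\end{lemma}
\begin{proof}
The column sums of $M$ lie in $[1-\epsilon,1+\epsilon]$. Hence $(1-\epsilon)\|x\|_1\le e^\top Mx\le1+3\epsilon$, which is the first claim.

Let $j\in\cS_t$ and $a=Hx\ge0$. Removing the noise gives
\[
\|W(:,t)-Wa\|_1\le2\epsilon+\epsilon+\epsilon(1+\rho)=\rho .
\]
If $a_t<1$, the left-hand side is at least $\kappa(1-a_t)$ by definition of $\kappa$. So $a_t\ge1-\rho/\kappa$ in all cases. Since $H(t,i)\le\beta$ for $i\notin\cS_t$,
\begin{equation}\label{eq:weight}
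(1-\beta)\,x[\cS_t]\ \ge\ a_t-\beta\|x\|_1\ \ge\ 1-\frac\rho\kappa-\beta(1+\rho)=(1-\beta)(1-\delta).
\end{equation}

When $r=2$, the other entry $b=\|x\|_1-a_t$ of $a$ is at most $\rho/\kappa$. Indeed, $b\le\rho$ if $a_t\ge1$, and otherwise $\kappa b\le\rho$ by the definition of $\kappa$ applied to the other column of $W$. The middle term of~\eqref{eq:weight} is then $(1-\beta)a_t-\beta b\ge1-\beta-\rho/\kappa=(1-\beta)(1-\xi)$.

For the last claim, take $x=X^*(:,j)\le d$.
\end{proof}

We now bound the entries of $d$ in $\cS$ from below.

\begin{lemma}\label{lem:lower}
For all $j\in\cS_t$, we have $d_j\ge\dfrac{1-\delta}{p_t}-\delta\tilde r$.
\end{lemma}
\begin{proof}
For each $t$, let $k_t$ minimize $d$ over $\cS_t$, and let $Y$ be as in~\eqref{eq:Y}. The segment from $X^*$ to $Y$ is feasible, so the derivative of the objective along it at $X^*$, namely $2d^\top(\diag(Y)-d)$, is nonnegative. Using $d_i^2\ge 2d_i/p_t-1/p_t^2$ for $i\in\cS_t$, and then $d[\cS_t]\ge1-\delta$, we get
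\begin{equation}\label{eq:vi}
\sum_td_{k_t}\ \ge\ \|d\|_2^2\ \ge\ \sum_t\frac{2d[\cS_t]-1}{p_t}\ \ge\ \sum_t\frac{d[\cS_t]}{p_t}-\delta\tilde r .
\end{equation}
The differences $d[\cS_t]/p_t-d_{k_t}$ between mean and minimum are nonnegative, and their sum is at most $\delta\tilde r$. Hence each is at most $\delta\tilde r$, and $d_j\ge d_{k_t}\ge(1-\delta)/p_t-\delta\tilde r$.
\end{proof}

Another choice of representatives bounds the remaining entries from above.

\begin{lemma}\label{lem:upper}
For all $i\notin\cS$, we have $d_i\le\theta+\rho$.
\end{lemma}
\begin{proof}
For each $j$, let $x^j$ minimize $x_i$ over the compact set $\{x\in\cC_j\mid x\le d\}$, which contains $X^*(:,j)$. We claim that $x^j_i\le\theta+\rho$. If not, Lemma~\ref{lem:weight} gives, for every $t$,
\[
x^j[\cS_t]\ \le\ 1+\rho-x^j_i\ <\ 1-\theta\ \le\ d[\cS_t],
\]
so there is $k_t\in\cS_t$ with $x^j_{k_t}<d_{k_t}$. Form $Y$ from these representatives. A small step from $x^j$ towards $Y(:,j)\in\cC_j$ can increase only the entries $k_t$, so it preserves $x\le d$. It strictly decreases the $i$th entry, a contradiction. This proves the claim.

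Suppose that $d_i>\theta+\rho$, and let $d'$ be $d$ with its $i$th entry lowered to $\theta+\rho$. By the claim, $x^j\le d'$ for all $j$. Move $x^j$ towards $e_j\in\cC_j$ until its $j$th entry equals $d'_j\le1$; the other entries do not increase. The resulting vectors are the columns of a feasible matrix with diagonal $d'$, which contradicts the optimality of $X^*$.
\end{proof}

It remains to check that the threshold of~\cite{pan} lies between these two bounds.

\begin{theorem}[{\cite[Theorem~4]{pan}}]\label{th:main}
Let $M$ satisfy Assumptions~\ref{as:ss} and~\ref{as:norm}, and let $X^*$ be an optimal solution of~\eqref{eq:model}. If
\[
0<\epsilon<\frac{\kappa(1-\beta)}{18\,p_M^2\,\tilde r},
\]
then, with $\delta=\frac{4\epsilon(1+\kappa\beta)}{\kappa(1-\beta)(1-\epsilon)}$,
\[
\cK:=\Big\{j\ \Big|\ X^*(j,j)>\frac{1-\delta}{p_M}-\sqrt{\delta\tilde r}\Big\}=\cS .
\]
Trivial clustering of the columns of $M(:,\cK)$ returns $\cS_1,\dots,\cS_r$, and the matrix $\tilde W$ of cluster averages satisfies $\|W-\tilde W\Pi\|_1\le\epsilon$ for some permutation matrix $\Pi$. For $\epsilon=0$, the same holds with $\ge$ in the definition of $\cK$.
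\end{theorem}
\begin{proof}
Let $\omega=\kappa(1-\beta)\le1$ and $Q=p_M^2\tilde r\ge p_Mr\ge1$. The hypothesis is $18Q\epsilon<\omega$, and the threshold is $\tau=(1-\delta-\sqrt{Q\delta})/p_M$. By~\eqref{eq:const}, $\delta\le(2-\omega)\xi\le(2-4\epsilon)\xi$. With the AM--GM inequality $\sqrt z\le\frac13+\frac34z$, this gives
\begin{equation}\label{eq:num}
\frac32Q\xi+\sqrt{Q\delta}\ \le\ \frac13+3Q\xi(1-\epsilon)\ =\ \frac13+\frac{12Q\epsilon}{\omega}\ <\ 1 .
\end{equation}

Let $j\in\cS$. By~\eqref{eq:num}, $Q\delta<1$, so $\delta<1$ and $\delta\tilde r<1$. Thus $\delta\tilde r\le\sqrt{\delta\tilde r}$, and Lemma~\ref{lem:lower} gives $d_j\ge\tau$. Both inequalities are strict if $\epsilon>0$.

Let $j\notin\cS$, which forces $r\ge2$. By~\eqref{eq:const}, $\theta+\rho+\delta$ is at most $3\xi$ if $r=2$ and at most $4\xi$ if $r\ge3$, so it is at most $\frac32r\xi$. Lemma~\ref{lem:upper} and~\eqref{eq:num} give
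\[
p_Md_j+\delta\ \le\ p_M(\theta+\rho+\delta)\ \le\ \frac32Q\xi\ <\ 1-\sqrt{Q\delta},
\]
that is, $d_j<\tau$. Hence $\cK=\cS$.

Finally, the columns of $M(:,\cS_t)$ are within $\epsilon$ of $W(:,t)$, and the columns of $W$ are at least $\kappa>4\epsilon$ apart. Trivial clustering therefore returns the sets $\cS_t$. By convexity, the average over $\cS_t$ is within $\epsilon$ of $W(:,t)$.
\end{proof}

\subsection{Discussion on the Proof and the Guarantees}\label{sec:disc}

The proof of Theorem~\ref{th:main} is complete and uses nothing from this subsection.

\paragraph{Comparison with the original proof}
In~\cite{pan}, the objective \emph{value} of $X^*$ is compared with that of the solution that is uniform on each cluster. This controls squared deviations, which explains the auxiliary quadratic programs and the square root. Lemma~\ref{lem:lower} instead applies the usual first-order optimality condition in the \emph{direction} of $Y$. Although $Y$ may be far from optimal, it isolates the smallest entry of each cluster. The single line~\eqref{eq:vi} thus replaces Lemmas~1, 5, 6 and~7 of~\cite{pan}.

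Bounding the entries outside $\cS$ by improving a supposedly optimal solution is the strategy of~\cite{gl14} and of \cite[Lemma~4]{pan}. In Lemma~\ref{lem:upper}, the convexity of $\cC_j$ removes the need for a new residual computation. Its last step, which restores the diagonal, is akin to the equivalence of self-dictionary models in~\cite[Section~2]{gl18}.

The new proof also avoids three steps of~\cite{pan} that are not justified as written.
\begin{itemize}
\item The proof of \cite[Lemma~4]{pan} lowers a diagonal entry without changing the rest of its row, which may break feasibility. It also infers a lower bound on each diagonal entry of a cluster from a lower bound on their sum.
\item The proof of \cite[Lemma~7]{pan} uses $(1-\delta)/p_t$ where \cite[Lemma~1]{pan} gives $(1-\delta)^2/p_t$.
\item The proof of \cite[Theorem~4]{pan} omits the factor $1+\kappa\beta$ from $\delta$. Keeping both this factor and the constant $18$ is our only reason for treating $r=2$ separately.
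\end{itemize}

\paragraph{Tolerating more noise}
Since Lemma~\ref{lem:lower} is linear in $\delta$, a different threshold works for larger noise. It does not depend on the cluster sizes.

\begin{corollary}\label{cor}
Under Assumptions~\ref{as:ss} and~\ref{as:norm}, if $\epsilon<\frac{\kappa(1-\beta)}{9(1+p_M+p_M\tilde r)}$, then $\{j\mid X^*(j,j)>2\xi\}=\cS$.
\end{corollary}
\begin{proof}
Since $\epsilon<1/9$, we have $2\xi\le\frac{9\epsilon}{\kappa(1-\beta)}$, so $2\xi(1+p_M+p_M\tilde r)<1$. Equivalently, $2\xi<(1-2\xi)/p_M-2\xi\tilde r$. Lemmas~\ref{lem:lower} and~\ref{lem:upper}, together with~\eqref{eq:const}, give the result.
\end{proof}

For $r\ge2$ we have $p_M\tilde r\ge2$, so this denominator never exceeds that of Theorem~\ref{th:main}. For $r$ clusters of equal size $p$, it is $9(1+p+r)$ instead of $18pr$.

\paragraph{Clustering the columns of $X^*$}
The statement in~\cite{pan} speaks of clustering $X(:,\cK)$, while the text that introduces trivial clustering concerns the columns of $M$. The conclusion holds under either reading. Take the hypotheses of Theorem~\ref{th:main} and $r\ge2$, so that $Q\xi<4/17<1/4$. For $j\in\cS_t$, Lemma~\ref{lem:weight} shows that $X^*(:,j)$ has weight at least $1-\delta$ on $\cS_t$ and at most $2\xi<1/4$ elsewhere. If $p_M=1$, these columns are therefore distinct, and each is its own cluster.

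If $p_M\ge2$, then $\xi<1/16$. Let $c_t$ equal $d$ on $\cS_t$ and zero elsewhere. By~\eqref{eq:vi} and $d_{k_t}\le d[\cS_t]/p_t$, the nonnegative numbers $(d[\cS_t]-1+\delta)/p_t$ sum to at most $\delta\tilde r$. Since $X^*(:,j)\le d$,
\[
\|X^*(:,j)-c_t\|_1\le d[\cS_t]-1+\delta+2\xi\le p_M\delta\tilde r+2\xi\le Q\xi+2\xi<\frac38 .
\]
The centers $c_t$ are at least $2(1-\delta)>\frac74>4\cdot\frac38$ apart, so trivial clustering again returns the sets $\cS_t$.

\paragraph{Necessity of the normalization}
Both examples below have $r=2$, $p_M=1$ and $\beta=1/2$, so that the noise condition reads $\epsilon<\kappa/72$.
\begin{itemize}
\item \emph{Without $W^\top e=e$.} Let $W=[1,-1]$, so $\kappa=1$, and let $\epsilon=1/100$, so the threshold exceeds $1/3$. Let $M=[1,-1,\epsilon e^\top,-\epsilon e^\top]$ with $e\in\mathbb R^k$ and $k\ge100$; its last $2k$ columns are noisy midpoints. Reconstruct each of the first two columns with weight $1/(k\epsilon)$ on the $k$ midpoints of the same sign, and set $X(:,j)=e_j/(k\epsilon)$ for $j\ge3$. This solution is feasible with objective $2/(k\epsilon^2)$. Hence $\cK$ is empty for large $k$.
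\item \emph{Without $\kappa\le1$.} Let $W=\left(\begin{smallmatrix}19&-18\\-18&19\end{smallmatrix}\right)$, so $\kappa=37$, and let $H=[e_1,e_2,e/2]$, $N=0$ and $\epsilon=1/2$. Then $\delta>4$, the threshold is negative, and $\cK$ contains the midpoint.
\end{itemize}
The non-strict inequality for $\epsilon=0$ is also needed: if $p_M=1$, the threshold is then $1$, which no diagonal entry exceeds.

\section{Conclusion}

We gave a short proof of the recovery theorem for the convex SSNMF model of~\cite{pan}. Once each cluster is known to carry a weight of at least $1-\theta$, both bounds on the diagonal follow by moving towards a solution with one representative per cluster. The resulting error terms are linear in $\delta$. We have not determined whether the dependence on $p_M$ and $\tilde r$ in Corollary~\ref{cor} is optimal.

\end{document}
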